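# The Price of QR: Tight Rates for Dion and Orth-Dion

Claude

*Autonomous unpublished manuscript*

## Abstract

Dion and Orth-Dion approximate Muon's polar update with one warm-started power step. Dion then normalizes the columns of the right factor, while Orth-Dion applies QR. QR was introduced to remove a factor $\sqrt r$ from the convergence rate, where $r$ is the rank. We ask what QR costs in return, and show that it costs the same factor. When the rank is large enough that no subspace error occurs, the worst-case rate of Orth-Dion after $T$ steps is $\Theta(\sqrt{rL\Delta/T})$ under the best step-size schedule. Here $L$ is the smoothness constant and $\Delta$ the initial objective gap. Dion has the same rate under spectral smoothness. Under Frobenius smoothness Dion attains $\Theta(\sqrt{L\Delta/T})$, and Orth-Dion needs order $r$ times as many steps. The upper bound follows from a tracking inequality that needs no spectral gap or condition number. The lower bound uses a slowly rotating gradient, built from a symmetric power of a $2\times2$ matrix, with which QR never aligns. With momentum and gradient noise, the cost of QR moves to a lower-order term.

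## 1 Introduction

Muon [9] updates a weight matrix along the polar factor of its momentum. To suit sharded training, Dion [2] replaces the polar factor by one step of power iteration followed by column normalization. Nakamori et al. [11] observed that the resulting update can have operator norm as large as $\sqrt r$. Their method, Orth-Dion, uses QR in place of column normalization, so its update has norm one. They state that this improves the rate from $O(\sqrt{r/T})$ to the rate $O(\sqrt{1/T})$ of exact spectral descent.

A descent direction must also be aligned with the gradient. The polar factor has both the right norm and the right alignment. Column normalization keeps the alignment and gives up the norm, and QR does the opposite. One might expect the alignment lost by QR to be negligible, since the gradient moves slowly and the iteration is warm-started. We show that this is true in general only if the gradient moves by much less than a fraction $1/r$ of its size per step. That restriction costs a factor $r$ in iterations (Table 1).

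**Table 1.** Worst-case gradient norm after $T$ steps under the best schedule, in units of $\sqrt{L\Delta/T}$ (Theorem 5.5).

| Update | Spectral smoothness | Frobenius smoothness |
|---|---|---|
| Exact polar factor | $\Theta(1)$ | $\Theta(1)$ |
| Dion (ColNorm) | $\Theta(\sqrt r)$ | $\Theta(1)$ |
| Orth-Dion (QR) | $\Theta(\sqrt r)$ | $\Theta(\sqrt r)$ |

**Contributions.** We (i) bound the alignment lost by QR by $r-1$ times the drift of the input, and show that the order $r$ is sharp; (ii) prove a matching lower bound on the rate of Orth-Dion for every schedule, with fixed or random initialization; (iii) prove that the $\sqrt r$ in the upper bound of [11] for Dion is attained, although it disappears under Frobenius smoothness; and (iv) show that Orth-Dion with momentum recovers Muon's leading term under gradient noise.

## 2 Background: One Power Step, Two Normalizations

**The two algorithms.** We use the algorithms as analyzed in [11]. Let $f:\mathbb R^{m\times n}\to\mathbb R$, $r\le\min(m,n)$, $\beta\in[0,1]$ and $G_t=\nabla f(X_t)$. Start from $X_0=R_0=0$ and a matrix $V_{-1}\in\mathbb R^{n\times r}$ of rank $r$. Each step computes

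$$
M_t=G_t+R_t,\qquad U_t=\operatorname{orth}(M_tV_{t-1}),\qquad W_t=M_t^\top U_t .
$$

Dion sets $V_t=\operatorname{ColNorm}(W_t)$, which rescales each nonzero column to unit length. Orth-Dion sets $V_t=\operatorname{orth}(W_t)$. Both then update

$$
D_t=U_tV_t^\top,\qquad X_{t+1}=X_t-\eta_tD_t,\qquad R_{t+1}=\beta(I-U_tU_t^\top)M_t .
$$

Here $\operatorname{orth}$ is the orthonormal factor in a thin, unpivoted QR factorization whose triangular factor has nonnegative diagonal. For rank-deficient input, any such factorization may be used. For Orth-Dion we write $W_t=V_tS_t$ with $S_t$ upper triangular.

If $r=m$, then $U_t$ is square, so $R_t=0$ and $\|W_t\|_*=\|G_t\|_*$. This case isolates the normalization from the choice of subspace.

**Assumptions.** Write $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_{\mathrm{KF},r}$ for the sum of the top $r$ singular values. Fix $L,\Delta>0$. The *spectrally smooth* class $\mathcal S$ consists of the differentiable $f$ with $f(0)-\inf f\le\Delta$ and

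$$
\|\nabla f(X)-\nabla f(Y)\|_{\mathrm{KF},r}\le L\|X-Y\|_{\mathrm{op}} .
$$

The *Frobenius smooth* class $\mathcal F\subset\mathcal S$ consists of those that also satisfy

$$
\|\nabla f(X)-\nabla f(Y)\|_F\le (L/r)\|X-Y\|_F .
$$

When $r=m$, the second inequality implies the first. Throughout, $c$ and $C$ are positive absolute constants.

**One-step descent.** Integrating the gradient along a step gives, for $f\in\mathcal S$,

$$
f(X_{t+1})\le f(X_t)-\eta_t\langle G_t,D_t\rangle+\tfrac L2\eta_t^2\|D_t\|_{\mathrm{op}}^2. \tag{1}
$$

For $f\in\mathcal F$, the factor $\|D_t\|_{\mathrm{op}}^2$ may be replaced by $\|D_t\|_F^2/r$.

## 3 The Alignment Cost of QR

Taking $V_t$ to be the polar factor of $W_t$ would give alignment $\langle M_t,D_t\rangle=\|W_t\|_*$. The two normalizations fall on opposite sides of this value.

**Proposition 3.1 (Alignment).** *For Dion, $\langle M_t,D_t\rangle\ge\|W_t\|_*$. For Orth-Dion, $\langle M_t,D_t\rangle=\operatorname{tr}S_t\le\|W_t\|_*$.*

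Indeed, $\langle M_t,D_t\rangle=\operatorname{tr}(V_t^\top W_t)$. For Dion this is the sum of the column lengths of $W_t$, and the triangle inequality applies. For Orth-Dion, $\operatorname{tr}S_t\le\|S_t\|_*=\|W_t\|_*$.

The loss can be almost total, and can persist forever, even when the input is positive definite and moves slowly.

**Proposition 3.2 (Rotating wave).** *For every $r\ge2$ and $K\ge1$ there are an orthogonal $V_{-1}$ and positive definite $r\times r$ matrices $M_t$, of trace $1$ and condition number $e^{2K}$, on which the Orth-Dion iteration satisfies*

$$
\|M_{t+1}-M_t\|_*\le\frac{4K^2}{r-1},\qquad \langle M_t,D_t\rangle\le\frac K{\sinh K}\qquad\text{for all }t\ge0 .
$$

With $K=\log r$, both the drift and the alignment tend to zero as $r$ grows. The polar factor is the identity at every step, and there is no subspace error. The proof is in Appendix B.

## 4 Tracking Without a Spectral Gap

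Proposition 3.2 rules out a useful guarantee for a single step. There is, however, one for a window of $r$ steps.

**Lemma 4.1 (Delayed alignment).** *For any sequence of matrices $M_t$, the Orth-Dion iteration satisfies*

$$
\|W_t\|_*\le\sum_{j=0}^{r-1}[S_{t+j}]_{r-j,\,r-j}+\sum_{j=0}^{r-2}\|M_{t+j+1}-M_{t+j}\|_{\mathrm{KF},r}.
$$

The nuclear norm present at time $t$ is collected over $r$ steps, one diagonal entry at a time, from the last entry to the first. The proof is in Appendix A.

**Consequence.** Put $N=T-r+1$ and sum over $0\le t<N$. The diagonal entries are nonnegative and each is used at most once, so

$$
\sum_{t<N}\|W_t\|_*\le\sum_{t<T}\langle M_t,D_t\rangle+\sum_{t<N}\sum_{j=0}^{r-2}\|M_{t+j+1}-M_{t+j}\|_{\mathrm{KF},r}. \tag{2}
$$

Apart from the last $r-1$ steps, QR therefore loses at most $r-1$ times the total drift. Proposition 3.2 with $K=1$ shows that this factor cannot be reduced below $(r-1)/27$.

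## 5 Convergence Theory

### 5.1 Upper Bounds

**Theorem 5.1 (Orth-Dion).** *Let $f\in\mathcal S$, $T\ge2r$ and $\eta_t=\sqrt{\Delta/(rLN)}$. Put $\bar R=\max_{t<T}\|(I-U_tU_t^\top)M_t\|_{\mathrm{KF},r}$, which is zero when $r=m$. Then*

$$
\min_{t<T}\|G_t\|_{\mathrm{KF},r}\le\sqrt{\frac{8rL\Delta}{T}}+(2r+2)\bar R .
$$

**Proposition 5.2 (Dion).** *Let $r=m$. With a suitable constant step, Dion achieves $\min_{t<T}\|G_t\|_*\le\sqrt{2rL\Delta/T}$ on $\mathcal S$ and $\min_{t<T}\|G_t\|_*\le\sqrt{2L\Delta/T}$ on $\mathcal F$. The exact polar update achieves the latter bound on all of $\mathcal S$.*

The first bound in Proposition 5.2 is the rate given for Dion in [11], and the bound for the polar update is standard. Appendix A proves both statements.

### 5.2 Lower Bounds

**Theorem 5.3 (Orth-Dion, every schedule).** *Let $r\ge8$, $m,n\ge r$ and $T\ge r\log r$. Fix any $\beta$ and any step sizes $\eta_0,\dots,\eta_{T-1}\ge0$.*

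*(a) For every $V_{-1}$ there is an $f\in\mathcal F$ on which Orth-Dion has*

$$
\min_{t<T}\|G_t\|_{\mathrm{KF},r}\ge c\sqrt{\frac{rL\Delta}{T}}. \tag{3}
$$

*Along this run, $R_t=0$, each $G_t$ has rank exactly $r$, and $\sigma_1(G_t)/\sigma_r(G_t)\le r^3$. The columns of $\operatorname{orth}(V_{-1})$ are exact right singular vectors of $G_0$.*

*(b) If $T\ge r^2$ and $\eta_0>0$, there is a single $f\in\mathcal F$ for which (3) holds with probability at least $0.99$ over a standard Gaussian $V_{-1}$.*

A schedule can try to escape the wave by taking many short steps, during which QR aligns, and then a long one. The proof adapts the amplitude $K$ to the local density of steps, so that no such pattern helps (Appendix D).

**Theorem 5.4 (Dion).** *Let $r\ge8$, $m,n\ge r$ and $T\ge r$. For every $\beta$, every $V_{-1}$ and all positive step sizes, there is an $f\in\mathcal S$ on which Dion satisfies (3). There is also an $f\in\mathcal F$ on which Dion and the exact polar update have $\min_{t<T}\|G_t\|_{\mathrm{KF},r}\ge c\sqrt{L\Delta/T}$.*

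The proof is in Appendix E.

### 5.3 Main Theorem

For an algorithm and a function class $\mathcal C$, define

$$
\mathcal E(\mathcal C)=\inf_{\eta_0,\dots,\eta_{T-1}>0}\ \sup_{f\in\mathcal C}\ \min_{t<T}\|G_t\|_{\mathrm{KF},r}.
$$

The four preceding results give every entry of Table 1.

**Theorem 5.5 (Tight rates).** *Let $8\le r=m\le n$ and $T\ge r\log r$. Up to absolute constants,*

$$
\mathcal E_{\text{Orth-Dion}}(\mathcal S)\asymp\mathcal E_{\text{Orth-Dion}}(\mathcal F)\asymp\mathcal E_{\text{Dion}}(\mathcal S)\asymp\sqrt{\frac{rL\Delta}{T}},
$$

$$
\mathcal E_{\text{Dion}}(\mathcal F)\asymp\mathcal E_{\text{polar}}(\mathcal S)\asymp\mathcal E_{\text{polar}}(\mathcal F)\asymp\sqrt{\frac{L\Delta}{T}} .
$$

## 6 Momentum and the Noise-Dominated Regime

Let $r=m$, and let $\hat G_t$ be a gradient estimate. Consider Orth-Dion with the momentum buffer $M_0=\hat G_0$, $M_t=(1-\alpha)M_{t-1}+\alpha\hat G_t$, where $0<\alpha\le1$.

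**Proposition 6.1 (Momentum).**

*(a) Suppose $\hat G_t=G_t$, $r\ge8$ and $T\ge(r\log r)/\alpha$. For every $V_{-1}$ and every constant step, some $f\in\mathcal F$ has $\min_{t<T}\|G_t\|_*\ge c\sqrt{\alpha rL\Delta/T}$.*

*(b) Suppose $f\in\mathcal S$, $\hat G_t$ is unbiased given the past, and $\mathbb E\|\hat G_t-G_t\|_F^2\le\sigma^2/r$. Let $T\ge\max(2r,L\Delta/\sigma^2)$, $\alpha=\sigma^{-1}\sqrt{L\Delta/T}$ and $\eta_t=\alpha^{3/2}\sigma/L$. Then*

$$
\min_{t<T}\mathbb E\|G_t\|_*\le10\Big(\frac{L\Delta\sigma^2}{T}\Big)^{1/4}+\frac{4\sigma^2}{\sqrt{L\Delta T}}+5r\sqrt{\frac{L\Delta}{T}} .
$$

A fixed amount of momentum therefore does not remove the $\sqrt r$. Under noise, the first two terms have the order of the standard bound for exact Muon [10], and QR contributes only the third. The proof is in Appendix F.

## 7 Analysis and Discussion

**Relation to the rate stated for Orth-Dion.** Theorem 5.1 of [11] states the bound $\sqrt{2L_r\Delta/T}+O(1/T)$, with $\Delta$ in place of their $f_0-f_\infty$. The runs in our Theorem 5.3(a) meet its hypotheses for $t<T$. They have $L_r=L$, a positive gap at rank $r$, zero spectral tail, contraction factor zero, and condition number at most $r^3$.

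Fix a large $r$ and let $T\to\infty$. It follows that the stated bound cannot hold with a remainder that depends only on the dimensions, the smoothness constants, $\Delta$, and upper bounds on the gradient and its condition number. The gap in our examples shrinks like $T^{-1/2}$. This is unavoidable, because a lower bound on the gap is also a lower bound on the gradient norm.

The step that fails is in Appendix E of [11], which bounds the defect $\|M_t\|_{\mathrm{KF},r}-\langle M_t,D_t\rangle$ by a multiple of the subspace error. Take $r=2$, $V_{t-1}=I$ and $M_t=\begin{pmatrix}1&1\\0&1\end{pmatrix}$. The subspace error is zero, but the defect is $\sqrt5-3/\sqrt2>0$. Inequality (2) is a valid replacement.

**Extra power steps.** An extra power step on the same gradient is a step with $\eta_t=0$, which Theorem 5.3 allows. In its range of $T$, guaranteeing gradient norm $\epsilon$ thus takes $\Omega(rL\Delta/\epsilon^2)$ power steps in total, however they are scheduled. In contrast, using the polar factor of $W_t$ costs one additional $r\times r$ polar decomposition, and recovers the exact update when $r=m$.

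**Experiments.** Our results do not conflict with the gains measured in [11]. Those runs use stochastic gradients and momentum, which is closer to the setting of Proposition 6.1(b).

## 8 Related Work

**Inexact orthogonalization.** Shulgin et al. [13], Choudhury et al. [5], and Qian and Richtárik [12] analyze Muon under an accuracy condition imposed at each step. Proposition 3.2 shows that warm-started QR meets no such alignment condition with a rank-independent constant. Dion takes its warm start from PowerSGD [16]. Dion3 [3] applies Newton–Schulz iteration to selected rows, and is not subject to our lower bounds.

**Lower bounds.** The closest result is by Zhang and Lin [17], who prove matching bounds showing that row normalization after an exact polar step costs a dimension factor. Theorem 5.4 is similar in spirit. Theorem 5.3 concerns an update that is exactly orthogonal, and its loss comes from the dynamics of the power iteration. Prescribing a trajectory and then interpolating a function is an established technique [4, 6].

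**QR iterations.** For a fixed matrix, the two QR factorizations in Orth-Dion are an unpivoted form of Stewart's QLP step [14]. Huckaby and Chan [8] analyze its convergence through ratios of singular values. For moving matrices, the recursion is known as bi-iteration subspace tracking [15]. The symmetric powers of $SL_2$ are classical [7]. To our knowledge, Lemma 4.1 and the use of symmetric powers for an optimization lower bound are new.

## 9 Conclusion

QR gives the update the correct norm, but can lose alignment equal to order $r$ times the gradient drift. With exact gradients, this leaves the worst-case rate unchanged under spectral smoothness and worsens it by $\sqrt r$ under Frobenius smoothness. When noise dominates, the loss is of lower order.

**Limitations.** The hard functions are nonconvex and depend on the horizon and on the schedule, which is fixed in advance. The constant in (3) is small and has not been optimized, so the separation is asymptotic in $r$. For $r<m$ the lower bounds hold as stated, but we do not control the residual term in Theorem 5.1.

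# Appendix

## A Tracking and Upper Bounds

**Proof of Lemma 4.1.** A superscript $(k)$ denotes the first $k$ columns. Put $\phi_k(t)=\|M_t^\top U_t^{(k)}\|_*$. Since $S_t$ is upper triangular, $\phi_k(t)$ is the nuclear norm of its leading $k\times k$ block. In particular, $\phi_1(t)=[S_t]_{11}$ and $\phi_r(t)=\|W_t\|_*$. Let $2\le k\le r$.

**Step 1 (Remove one row).** The last row of that block vanishes except for $[S_t]_{kk}\ge0$. Its other rows form $(V_t^{(k-1)})^\top M_t^\top U_t^{(k)}$. Hence

$$
\phi_k(t)\le[S_t]_{kk}+\|M_tV_t^{(k-1)}\|_* .
$$

**Step 2 (Advance one step).** The columns of $M_{t+1}V_t^{(k-1)}$ lie in the span of $U_{t+1}^{(k-1)}$, so

$$
\|M_{t+1}V_t^{(k-1)}\|_*=\|(U_{t+1}^{(k-1)})^\top M_{t+1}V_t^{(k-1)}\|_*\le\phi_{k-1}(t+1).
$$

**Assembly.** We have $\|(M_{t+1}-M_t)V_t^{(k-1)}\|_*\le\|M_{t+1}-M_t\|_{\mathrm{KF},r}$. Therefore

$$
\phi_k(t)\le[S_t]_{kk}+\phi_{k-1}(t+1)+\|M_{t+1}-M_t\|_{\mathrm{KF},r}.
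$$

Iterate from $k=r$ down to $k=2$. ∎

**Proof of Theorem 5.1.** Write $\eta$ for the step size. Since $\|R_t\|_{\mathrm{KF},r}\le\bar R$ and $\|D_t\|_{\mathrm{op}}=1$,

$$
\|G_t\|_{\mathrm{KF},r}\le\|W_t\|_*+2\bar R,\qquad \|M_{t+1}-M_t\|_{\mathrm{KF},r}\le L\eta+2\bar R .
$$

Summing (1) gives $\sum_{t<T}\langle M_t,D_t\rangle\le\Delta/\eta+TL\eta/2+T\bar R$. Insert these bounds into (2) and use $T\le2N$:

$$
\frac1N\sum_{t<N}\|G_t\|_{\mathrm{KF},r}\le\frac{\Delta}{\eta N}+rL\eta+(2r+2)\bar R .
$$

The first two terms sum to $2\sqrt{rL\Delta/N}\le\sqrt{8rL\Delta/T}$. ∎

**Proof of Proposition 5.2.** For Dion, $\langle G_t,D_t\rangle\ge\|G_t\|_*$ and $\|D_t\|_{\mathrm{op}}^2\le\|D_t\|_F^2\le r$. Summing (1) gives $\min_t\|G_t\|_*\le\Delta/(\eta T)+rL\eta/2$ on $\mathcal S$. The factor $r$ is absent on $\mathcal F$, and it is absent on $\mathcal S$ for the polar update. Optimize $\eta$. ∎

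## B The Rotating Wave

Fix $d\ge1$ and put $p=d+1$. For $g\in SL_2(\mathbb R)$, let $\operatorname{Sym}(g)$ be the restriction of $g^{\otimes d}$ to symmetric tensors. We write it as a $p\times p$ matrix in the orthonormal basis of normalized symmetrizations of $e_1^{\otimes(d-j)}\otimes e_2^{\otimes j}$, $0\le j\le d$.

The map $\operatorname{Sym}$ preserves products and transposes, so it sends rotations to orthogonal matrices. It sends an upper triangular matrix with diagonal $(\lambda,\lambda^{-1})$ to an upper triangular matrix with diagonal $(\lambda^{d-2j})_j$. It therefore *preserves QR factorizations*.

Let $P_\omega$ be the plane rotation by $\omega$. For $K\ge1$, put $a=K/d$ and

$$
g=P_\omega\operatorname{diag}(e^a,e^{-a})P_{-\omega},\qquad Z=\sum_{j=0}^de^{K(1-2j/d)},\qquad \Gamma(K,\omega)=\frac{\operatorname{Sym}(g)}{Z}.
$$

The matrix $\Gamma$ is positive definite with trace $1$. Its eigenvalues are $e^{K(1-2j/d)}/Z$.

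**Lemma B.1 (Size and speed).** *We have $Z\ge p\sinh(K)/K\ge pe^K/(3K)$, and the eigenvalues of $\Gamma$ lie in $[e^{-2K}/p,\,3K/p]$. In both the operator and nuclear norms,*

$$
\|\partial_K\Gamma\|\le2\|\Gamma\|,\qquad\|\partial_\omega\Gamma\|\le2K\|\Gamma\| .
$$

*Proof.* The trapezoid rule for the convex function $e^{K(1-2x)}$ on $[0,1]$ gives $Z-\cosh K\ge d\sinh(K)/K$. Also $\cosh K\ge\sinh(K)/K$, $\sinh K\ge e^K/3$ and $Z\le pe^K$. This proves the first sentence.

Changing $K$ fixes the eigenvectors, and each eigenvalue has logarithmic derivative in $[-2,2]$.

For $\omega$, write $\operatorname{Sym}(g)=e^J$, where $J$ is the restricted sum of $d$ copies of $\log g$, one on each tensor factor. Since $\|\partial_\omega\log g\|_{\mathrm{op}}=2a$, we have $\|\partial_\omega J\|_{\mathrm{op}}\le2K$. Now apply Hölder's inequality for Schatten norms to

$$
\partial_\omega e^J=\int_0^1e^{sJ}(\partial_\omega J)e^{(1-s)J}\,ds. \qquad∎
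$$

We say that a right factor has *lag* $\psi\in[0,\pi/2)$ if it equals $\operatorname{Sym}(P_{\omega-\psi})$.

**Lemma B.2 (One power step).** *Put $\psi(s)=\arctan(e^{-2s}\tan\psi)$. An Orth-Dion step on $\Gamma(K,\omega)$ changes the lag from $\psi$ to $\psi(2a)\in[\max(0,\psi-2a),\psi]$. Its alignment is*

$$
\frac1Z\sum_{j=0}^d\lambda^{d-2j},\qquad\text{where}\quad\log\lambda=\int_a^{2a}\cos2\psi(s)\,ds .
$$

*Proof.* Since $\operatorname{Sym}$ preserves QR, we may compute in $SL_2$, where the first column determines the orthogonal factor and the diagonal of the triangular factor. The vector

$$
x(s)=g^{s/a}P_{\omega-\psi}e_1=P_\omega(e^s\cos\psi,\,-e^{-s}\sin\psi)^\top
$$

has polar angle $\omega-\psi(s)$. The two QR factorizations thus return $P_{\omega-\psi(a)}$ and $P_{\omega-\psi(2a)}$. The second has triangular diagonal $(\lambda,\lambda^{-1})$ with $\lambda=\|x(2a)\|/\|x(a)\|$. Finally, $\psi'(s)=-\sin2\psi(s)\in[-1,0]$ and $\frac d{ds}\log\|x(s)\|=\cos2\psi(s)$. ∎

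**Proof of Proposition 3.2.** Take $p=r$ and start with the lag given by $\tan\psi=e^{3a}$. Then $\cos2\psi(s)=\tanh(2s-3a)$, so $\lambda=1$ and the alignment is $r/Z\le K/\sinh K$.

After each step, increase $\omega$ by $\psi-\psi(2a)\le2a$. This restores the lag. By Lemma B.1, it changes $M_t=\Gamma(K,\omega)$ by at most $4Ka=4K^2/(r-1)$ in nuclear norm. ∎

## C From Gradient Sequences to Functions

We use the following interpolation theorem [6, Theorem 7], in the form of [1, Theorem 1]. Suppose that finitely many triples $(x_i,g_i,F_i)$ in a Euclidean space satisfy, for all $i,j$,

$$
F_i-F_j-\langle g_j,x_i-x_j\rangle\ge\frac{\|g_i-g_j\|^2}{2L'}-\frac{L'}4\Big\|x_i-x_j-\frac{g_i-g_j}{L'}\Big\|^2. \tag{4}
$$

Then some $F$ with $L'$-Lipschitz gradient has $F(x_i)=F_i$, $\nabla F(x_i)=g_i$ and $\min F=\min_i\big(F_i-\|g_i\|^2/(2L')\big)$.

**Lemma C.1 (Realization).** *Let $|\cdot|$ be an inner-product norm on $\mathbb R^{r\times r}$ with dual norm $|\cdot|^\circ$. Let $\chi$ be a linear functional with $|\chi(X)|\le|X|$. Suppose that $A\ge1$, $\Lambda>0$, numbers $b_t\ge0$ and matrices $H_t,D_t$ ($t<T$) satisfy*

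$$
|D_t|\le\Lambda,\qquad\chi(D_t)\ge\Lambda/4,\qquad|H_{t+1}-H_t|^\circ\le A\Lambda b_t .
$$

*Put $Y_t=-\sum_{s<t}b_sD_s$ and $L'=256A$. Then there is an $F$ with $|\nabla F(X)-\nabla F(Y)|^\circ\le L'|X-Y|$ and $\nabla F(Y_t)=H_t$ such that*

$$
F(0)-\inf F\le\sum_{t<T}\big(b_t\langle H_t,D_t\rangle-A\Lambda^2b_t^2\big)_++\frac{\max_t(|H_t|^\circ)^2}{2L'}. \tag{5}
$$

*Proof.* Set $F_0=0$ and $F_{t+1}=F_t-b_t\langle H_t,D_t\rangle+A\Lambda^2b_t^2$. For $s<t$, put $w=\Lambda\sum_{s\le i<t}b_i$ and $\delta=|Y_t-Y_s|$. Applying $\chi$ gives $w\le4\delta$.

For $i,j\in[s,t]$ we have $|H_i-H_j|^\circ\le Aw\le4A\delta$. Hence, for $j\in\{s,t\}$,

$$
|F_t-F_s-\langle H_j,Y_t-Y_s\rangle|\le\sum_{s\le i<t}\big(b_i|\langle H_i-H_j,D_i\rangle|+A\Lambda^2b_i^2\big)\le2Aw^2\le32A\delta^2 .
$$

Identify gradients with vectors through the inner product of $|\cdot|$. Expanding the square shows that the right side of (4) is at most $(A/64+2A-64A)\delta^2\le-32A\delta^2$. Thus (4) holds in both orders. The formula for $\min F$ gives (5). ∎

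**Rescaling.** In each application, $|X|\le\|X\|_{\mathrm{op}}$ and $\|H_t\|_*\ge1$. The $D_t$ are the directions that the algorithm produces from invertible inputs $H_t$ and the initial factor $I$. We bound (5) by a number $\Delta'$ that does not depend on $(b_t)$.

Given the schedule $(\eta_t)$, let $E$ be the first $r$ columns of $I_m$, let $Q=\operatorname{orth}(V_{-1})$, and set

$$
\epsilon=\sqrt{\frac{L\Delta}{L'\Delta'}},\qquad b_t=\frac{L\eta_t}{L'\epsilon},\qquad f(X)=\frac{L'\epsilon^2}{L}\,F\Big(\frac{L}{L'\epsilon}E^\top XQ\Big). \tag{6}
$$

Duality gives $\|\cdot\|_*\le|\cdot|^\circ$, so $f\in\mathcal S$. If $|X|=\|X\|_F/\sqrt r$, then $f\in\mathcal F$.

The matrix $Q^\top V_{-1}$ is upper triangular with positive diagonal. Right multiplication by such a matrix does not affect $\operatorname{orth}$. By induction, the run on $f$ has gradients $\epsilon EH_tQ^\top$, directions $ED_tQ^\top$ and residuals zero. In particular, $\|G_t\|_{\mathrm{KF},r}\ge\epsilon$ for all $t<T$.

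To prove (3), it therefore suffices to obtain $A\le C$ and $\Delta'\le CT/r$.

## D Complete Proof of Theorem 5.3

Fix any $b_t\ge0$ and put $u_t=\sum_{s<t}b_s$. We regard step $t$ as occurring at time $u_t$. Take $p=\lceil r/2\rceil$ and $d=p-1\ge r/4$.

**Step 1 (A local scale).** Let $\mathcal N(u,s)=\#\{t<T:|u_t-u|\le s\}$. Call $s\ge0$ *admissible at* $u\ge0$ if

$$
s\le\min(u,\log^2r)\qquad\text{and}\qquad s\,\mathcal N(u,s)\le d .
$$

The admissible values form an interval containing $0$. Let $\ell(u)$ be the larger of $1$ and their supremum.

If $s$ is admissible at $u$ and $|u-v|\le s$, then $s-|u-v|$ is admissible at $v$. So $\ell$ is $1$-Lipschitz. Put $K(u)=\sqrt{\ell(u)}\in[1,\log r]$ and $K_t=K(u_t)$.

**Step 2 (The gradients).** Define

$$
H(u)=\Gamma(K(u),\omega(u))\oplus r^{-3/2}I_{r-p},\qquad H_t=H(u_t),
$$

where $\omega(0)=0$ and $\omega$ is specified below. The iteration preserves this block structure, and the second block of $D_t$ is the identity. All eigenvalues of $H_t$ lie in $[r^{-3},1]$, and $1\le\|H_t\|_*\le2$. The matrix $H_0$ is diagonal.

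Let $\psi$ be the lag of the first block of the current right factor, and put $q=\pi/4-\psi$. Initially $q=\pi/4$. By Lemma B.2, step $t$ increases $q$ by at most $2K_t/d$ and keeps $q\le\pi/4$.

Between steps, set $\omega'(u)=3/\ell(u)$ while $q>0$, and $\omega'(u)=0$ while $q=0$. Then $q$ decreases at rate $\omega'$ and stays in $[0,\pi/4]$. Write $q_t$ for its value just after step $t$.

**Step 3 (Hypotheses of Lemma C.1).** Take $|X|=\|X\|_F/\sqrt r$, $\Lambda=1$ and $\chi(X)=\frac1r\sum_{i>p}X_{ii}$. Then $|D_t|=1$ and $\chi(D_t)\ge1/4$.

Almost everywhere, $|K'|\le1/(2K)$ and $|\omega'|\le3/K^2$. Lemma B.1 gives

$$
\Big\|\frac{d\Gamma}{du}\Big\|_{\mathrm{op}}\le\frac{3K}p\big(2|K'|+2K|\omega'|\big)\le\frac{21}p .
$$

Hence $|H'(u)|^\circ\le21\sqrt{rp}/p<30$, and we may take $A=30$. Also

$$
(|H_t|^\circ)^2=r\|H_t\|_F^2\le r(3K_t/p+r^{-2})\le6\log r+1. \tag{7}
$$

**Step 4 (The lag stays near $\pi/4$).** We claim that $q_t\le\sqrt6/K_t$. This is immediate if $K_t=1$.

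Otherwise, put $\ell=\ell(u_t)$ and $\mathcal I=[u_t-\ell/2,u_t]$. Every $s<\ell$ is admissible at $u_t$. So $\mathcal I\subset(0,\infty)$, and $\mathcal I$ contains at most $d/\ell$ steps. On $\mathcal I$ we have $\ell(u)\le3\ell/2$. These steps therefore increase $q$ by a total of at most

$$
\frac d\ell\cdot\frac{2\sqrt{3\ell/2}}d=\frac{\sqrt6}{K_t}.
$$

If $q$ vanishes somewhere in $\mathcal I$, the claim follows. If it does not, the rotation decreases $q$ over $\mathcal I$ by at least $(\ell/2)(2/\ell)=1>\pi/4$, and the claim follows again.

**Step 5 (Small alignment).** Put $\theta_t=\langle H_t,D_t\rangle$. During step $t$, $\psi(s)\in[\pi/4-q_t,\pi/4]$, so $0\le\cos2\psi(s)\le2q_t$. In Lemma B.2 this gives $0\le d\log\lambda\le2K_tq_t\le2\sqrt6$. Using Lemma B.1 and $K_t\le\log r$,

$$
\theta_t\le\frac{p\lambda^d}Z+r^{-1/2}\le3K_te^{2\sqrt6-K_t}+r^{-1/2}\le Ce^{-K_t/2}.
$$

Also $\theta_t\le\|H_t\|_*\le2$.

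**Step 6 (Total decrease).** We bound $\sum_t(b_t\theta_t-b_t^2)_+$, which dominates the sum in (5). A step with $b_t>2$ contributes nothing. A step with $K_t=\log r$ contributes at most $\theta_t^2/4\le C/r$.

Group the remaining steps by $j=\lfloor\ell(u_t)\rfloor\ge1$. For a step in group $j$, some $s<\min(j+1,\log^2r)$ is inadmissible at $u_t$. Thus $u_t<j+1$ or $\mathcal N(u_t,j+1)>d/(j+1)$. Since $b_t\le2$, every $u\in[u_t,u_{t+1})$ satisfies

$$
u<j+3\qquad\text{or}\qquad\mathcal N(u,j+3)>\frac d{j+1}.
$$

These intervals are disjoint, and $\int\mathcal N(u,j+3)\,du\le2(j+3)T$. By Markov's inequality, the $b_t$ in group $j$ sum to at most $(j+3)+2(j+1)(j+3)T/d$. Each step in the group has $\theta_t\le Ce^{-\sqrt j/2}$. Summing over $j$ gives

$$
\sum_{t<T}(b_t\theta_t-b_t^2)_+\le C(1+T/r). \tag{8}
$$

By (7), (8) and $T\ge r\log r$, we may take $\Delta'=CT/r$. The rescaling (6) proves part (a).

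**Step 7 (Random initialization).** For part (b), shift the times to $u_t=-\sqrt r+\sum_{s<t}b_s$, and use the construction above for $u\ge0$. On $[-\sqrt r,0]$, let $H(u)$ interpolate linearly between $e_1e_1^\top$ and the diagonal matrix $H(0)$. Its speed in $|\cdot|^\circ$ is at most $3$. Then replace $H_0$ by $\Xi=\operatorname{diag}(1,\xi,\dots,\xi^{r-1})$. Since $b_0>0$, the drift condition holds with $A=31$ for all small $\xi>0$.

Consider the reference run that starts from the factor $I$. At negative times its inputs are positive diagonal matrices, so the factor remains $I$. These steps add at most $2(\sqrt r+2)$ to (8), and have $(|H_t|^\circ)^2\le4r$. As $T\ge r^2$, we still have $\Delta'=CT/r$.

Lemma C.1 now gives functions $F_\xi$ with a common gradient Lipschitz constant. The reference iterates, and the reference gradients for $t\ge1$, do not depend on $\xi$.

In (6), take $Q$ to be the first $r$ columns of $I_n$. Almost surely, $V=Q^\top V_{-1}$ factors as $\mathsf L\mathsf U$, with $\mathsf L$ unit lower triangular and $\mathsf U$ invertible upper triangular. For $i=1,2$,

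$$
\Xi^iV=(\Xi^i\mathsf L\Xi^{-i})(\Xi^i\mathsf U),\qquad\Xi^i\mathsf L\Xi^{-i}\to I\quad\text{as }\xi\to0 .
$$

So the first two factors, $\operatorname{orth}(\Xi V)$ and $\operatorname{orth}(\Xi^2V)$, tend to the same diagonal sign matrix $\Sigma$. Since $\operatorname{orth}(X\Sigma)=\operatorname{orth}(X)\Sigma$ for invertible $X$, these signs cancel in every direction $D_t$.

The map $\operatorname{orth}$ is continuous at invertible matrices, and the $\nabla F_\xi$ are uniformly Lipschitz. By induction on $t$, the differences between the actual and reference iterates and gradients tend to zero almost surely. For a sufficiently small fixed $\xi$, all $T$ gradients therefore have norm at least $\epsilon/2$ with probability at least $0.99$. ∎

## E Proof of Theorem 5.4

**Step 1 (A cycle of length two).** In $\mathbb R^{r-1}$, put $y=e_2+\dots+e_{r-2}$ and $B=I+ye_{r-1}^\top-e_1y^\top$. The matrix $B$ is unit upper triangular. For $\xi>0$, let

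$$
H_t=\xi B\oplus1\quad(t\text{ even}),\qquad H_t=\xi B^{-\top}\oplus1\quad(t\text{ odd}).
$$

Consider the first block. Suppose that before an even step the right factor is upper triangular with positive diagonal, as it is initially. Then $U_t=I$ and $V_t=\operatorname{ColNorm}(B^\top)$. The matrix $B^{-\top}V_t$ is positive diagonal, so $U_{t+1}=I$ and $V_{t+1}=\operatorname{ColNorm}(B^{-1})$. This is again upper triangular with positive diagonal.

Thus $D_t$ is always $H_t$ with its rows normalized.

**Step 2 (A persistent large direction).** For $2\le i\le r-2$, row $i$ of $B$ is $(e_i+e_{r-1})^\top$. Row $i$ of $B^{-\top}$ is $(e_i+e_1)^\top$, because $B(e_i+e_1)=e_i$. Viewing these vectors in $\mathbb R^r$, define

$$
\gamma(X)=\frac{y^\top X(e_1+e_{r-1})}{\sqrt{2(r-3)}},\qquad|X|^2=\frac13\Big(\frac{\|X\|_F^2}r+X_{rr}^2+\gamma(X)^2\Big)\le\|X\|_{\mathrm{op}}^2 .
$$

At every step, $\gamma(D_t)=\sqrt{r-3}/2$. So $|D_t|=\Lambda$, where $\Lambda^2=(r+5)/12$, and $\chi=\gamma/\sqrt3$ satisfies $\chi(D_t)\ge\Lambda/4$.

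**Step 3 (Realization).** The $b_t$ are positive. For small $\xi$, the drift condition therefore holds with $A=1$, and both $|H_t|^\circ$ and $\langle H_t,D_t\rangle$ are at most $2$. Each summand in (5) is at most $\max_b(2b-\Lambda^2b^2)\le12/r$. We may take $\Delta'=12T/r+1$, and (6) gives (3).

**Step 4 (The baseline).** Take $H_t=I/r$, so that $D_t=I$ for both Dion and the polar update. Use $|X|=\|X\|_F/\sqrt r$, $\chi(X)=\operatorname{tr}(X)/r$ and $A=\Lambda=1$. Then $\Delta'=T/4+1$ bounds (5), and (6) gives the second claim. ∎

## F Proof of Proposition 6.1

**Part (a).** Use Steps 1–6 of Appendix D with $b_t=b$. Prescribe the gradients

$$
\tilde H_0=H_0,\qquad\tilde H_t=H_t+(\alpha^{-1}-1)(H_t-H_{t-1}).
$$

The momentum buffer is then exactly $H_t$, so the directions $D_t$ are unchanged. Moreover, $\|\tilde H_t\|_*\ge\operatorname{tr}\tilde H_t=\operatorname{tr}H_t\ge1$ and $|\tilde H_t-H_t|^\circ\le30b(\alpha^{-1}-1)$.

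Lemma C.1 applies to $\tilde H_t$ with $A=60/\alpha$, and

$$
b\langle\tilde H_t,D_t\rangle-Ab^2\le b\theta_t-b^2 .
$$

Since $|\tilde H_t|^\circ\le(2/\alpha)\max_s|H_s|^\circ$, the last term in (5) is at most $C(\log r)/\alpha\le CT/r$. Together with (8), this gives $\Delta'=CT/r$ and $L'=C/\alpha$. Apply (6).

**Part (b).** Write $\eta$ for the step size and put $\zeta_t=\mathbb E\|M_t-G_t\|_*$. Unroll the identity

$$
M_t-G_t=(1-\alpha)(M_{t-1}-G_{t-1})+(1-\alpha)(G_{t-1}-G_t)+\alpha(\hat G_t-G_t).
$$

Using $\|\cdot\|_*\le\sqrt r\|\cdot\|_F$ and the orthogonality of martingale differences,

$$
\zeta_t\le(1-\alpha)^t\sigma+L\eta/\alpha+\sqrt\alpha\,\sigma=(1-\alpha)^t\sigma+2\sqrt\alpha\,\sigma\le3\sigma .
$$

It follows that

$$
\mathbb E\|M_{t+1}-M_t\|_*=\alpha\,\mathbb E\|\hat G_{t+1}-M_t\|_*\le\alpha(\sigma+L\eta+\zeta_t)\le5\alpha\sigma .
$$

Since $\|W_t\|_*=\|M_t\|_*$, inequalities (1) and (2) give

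$$
\sum_{t<N}\mathbb E\|G_t\|_*\le\frac\Delta\eta+\frac{TL\eta}2+2\sum_{t<T}\zeta_t+5N(r-1)\alpha\sigma .
$$

Here $\Delta/\eta=T\sqrt\alpha\,\sigma$, $L\eta\le\alpha\sigma$ and $T\le2N$. Dividing by $N$ bounds the average by

$$
10\sqrt\alpha\,\sigma+\frac{4\sigma}{\alpha T}+5r\alpha\sigma .
$$

Substituting the value of $\alpha$ gives the claim. ∎
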